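# Learning-Rate-Free Stochastic Optimization over Riemannian Manifolds without Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing learning-rate-free methods for stochastic geodesically convex optimization need the exponential map, its inverse, the geodesic distance and a curvature bound. On many manifolds these are expensive or unavailable. We show that none of them is necessary. We give a momentum method that, at each step, evaluates one stochastic gradient and one retraction curve together with its velocity. Its last iterate attains the optimally tuned rate with high probability, up to roughly the square root of a logarithm. The method is not told the distance to the minimizer, the curvature, or the accuracy of the retraction. We also prove a matching lower bound, which shows that retraction error is as costly as negative curvature. On smooth nonconvex problems, the same method visits an approximately stationary point at the tuned rate, up to a logarithmic factor and a lower-order term.

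## 1. Introduction

Consider the problem
$$\min_{x\in\mathcal M} f(x),$$
where $\mathcal M$ is a Riemannian manifold and $f$ is accessible through stochastic gradients of norm at most $L$. If $f$ is geodesically convex, $T$ steps of Riemannian stochastic gradient descent (RSGD; Bonnabel, 2013) reach an optimality gap of order $LD\sqrt{\zeta_\kappa(D)/T}$ (Zhang & Sra, 2016). Here $D$ bounds the distance to a minimizer and $\zeta_\kappa$ accounts for curvature. The step size that achieves this depends on both.

Dodd, Sharrock & Nemeth (2024) removed the need to know $D$. Their RDoG and RDoWG schedules estimate it by the geodesic distance from the initial point. These methods move by the exponential map, average by its inverse, and lose a factor $\sqrt{\zeta_\kappa(D)}$ in their guarantee if no curvature bound is supplied. Dodd et al. ask how to accommodate retractions. They also ask how to treat manifolds with an intractable distance, such as the Stiefel and Gaussian Fisher–Rao manifolds.

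The obvious substitute for the distance does not work. The length of a noisy RSGD trajectory can exceed its displacement by a factor of order $\sqrt T$. Moreover, a retraction introduces another unknown constant into the ideal step size. We therefore use a mechanism that estimates no distance. The learning rate grows at a fixed geometric rate, and the algorithm adapts the *friction* on its momentum.

**Contributions**: We introduce *Riemannian Momentum with Annealed Friction* (RMAF). It stores one point, one tangent vector and three scalars, and it never restarts or averages. Its last iterate has optimality gap
$$\tilde O\left(LD\sqrt{\frac{\zeta_\kappa(D)+\rho D}{T}}\right),$$
where $\rho$ bounds the acceleration of retraction curves, and $D,\kappa,\rho$ are all unknown (Theorem 3.4). Convexity is needed only on a ball around the minimizer, and the curvature may have either sign. We show that this rate is optimal up to logarithmic factors among methods that access the manifold through retraction curves (Theorem 3.8). We also give a guarantee without convexity (Theorem 3.7).

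## 2. Preliminaries

### 2.1. Riemannian Geometry

Throughout, $\mathcal M$ is complete and connected, with distance $d$ and tangent spaces $\mathcal T_x\mathcal M$. See Petersen (2006) and Boumal (2023) for background.

**Retractions.** A *retraction* is a smooth map $(x,v)\mapsto R_x(v)\in\mathcal M$ on the tangent bundle such that each *retraction curve* $c(s)=R_x(sv)$ has $c(0)=x$ and $\dot c(0)=v$. We write $\ddot c$ for the covariant acceleration, which vanishes when $R=\exp$. The velocity $\dot c(s)$ costs one forward-mode derivative of $R$.

**Curvature.** For a lower bound $\kappa$ on the sectional curvature, put
$$\zeta_\kappa(r)=\frac{\sqrt{|\kappa|}\,r}{\tanh(\sqrt{|\kappa|}\,r)}\ \text{ if }\kappa<0,\qquad \zeta_\kappa(r)=1\ \text{ if }\kappa\ge0 .$$
This function is nondecreasing, and $1\le\zeta_\kappa(2r)\le2\zeta_\kappa(r)$.

### 2.2. Function Classes

**Geodesic convexity.** A function is *geodesically convex* if it is convex along geodesics. A vector $\xi\in\mathcal T_x\mathcal M$ is a *subgradient* if $f(\exp_xz)\ge f(x)+\langle\xi,z\rangle$ for all $z\in\mathcal T_x\mathcal M$.

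**Star-convexity.** Fix a minimizer $x_\star$ with value $f_\star$, and let
$$\mathrm{Log}(x)=\{y\in\mathcal T_x\mathcal M:\ \exp_xy=x_\star,\ \|y\|=d(x,x_\star)\}.$$
We call $f$ *star-convex on a set* $\mathcal B$ if $\langle\operatorname{grad}f(x),y\rangle\le f_\star-f(x)$ for all $x\in\mathcal B$ and $y\in\mathrm{Log}(x)$. Geodesically convex functions are star-convex for any choice of subgradients.

## 3. Algorithms and Theory

We have an oracle $\mathcal G$ that uses fresh randomness at every call.

**Assumption 3.1** (Bounded stochastic gradients). The function $f$ attains its minimum at $x_\star$, and $\|\mathcal G(x)\|\le L$ almost surely. Either $f$ is $C^1$ and $\mathbb E\,\mathcal G(x)$ is its gradient, or $f$ is geodesically convex and $\mathbb E\,\mathcal G(x)$ is a subgradient. In both cases we write $\operatorname{grad}f(x)=\mathbb E\,\mathcal G(x)$.

**Assumption 3.2** (Retraction speed). Every retraction curve satisfies $\|\dot c(s)\|\le2\|v\|$.

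Appendix E verifies this for standard retractions, including on the Stiefel and Gaussian Fisher–Rao manifolds.

Given an initial point $x_0$ and a small initial estimate $\epsilon>0$, let
$$D=\max\{d(x_0,x_\star),\epsilon\},\qquad \mathcal B=\{x:d(x,x_\star)\le2D\}.$$

**Assumption 3.3** (Local star-convexity). The function $f$ is star-convex on $\mathcal B$.

Let $\kappa$ bound the sectional curvature from below on $\mathcal B$. Let $\rho\ge0$ satisfy $\|\ddot c(s)\|\le\rho\|v\|^2$ for all $x\in\mathcal B$, $\|v\|\le D$ and $s\in[0,1]$. Both constants exist by compactness. Define
$$Z=\zeta_\kappa(D)+\rho D .$$

### 3.1. The Tuned Benchmark

Consider RSGD with a retraction, $x_{t+1}=R_{x_t}(-\eta\,\mathcal G(x_t))$, with $\eta L\le D$. By Lemma A.1, a step that stays in $\mathcal B$ decreases $\frac12d(x_t,x_\star)^2$ in expectation by at least $\eta(f(x_t)-f_\star)-4Z\eta^2L^2$. The resulting ideal step size is of order $D/(L\sqrt{ZT})$, with rate $LD\sqrt{Z/T}$. We aim for this rate without knowing $D$ or $Z$.

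### 3.2. Riemannian Momentum with Annealed Friction

---

**Algorithm 1** RMAF

**Input:** $x_0$, estimate $\epsilon>0$, bound $L$, integer $N\ge3$, confidence level $\delta\in(0,1)$.

Set $a=1/N$, $\ k=\log(4/\delta)$, $\ v_0=0$, $\ \lambda_0=L$, $\ \eta_0=a\epsilon/L$.

**for** $t=0,1,\dots$ **do**

1. Set $\beta_t=\min_{i\le t}\lambda_i^2/(8L^2)$. If $\beta_t<2ka$, set $T=t$ and **return** $x_T$.
2. Set $p_t=2\beta_tv_t$ and $c_t(s)=R_{x_t}(sp_t)$. Draw $s_t\sim\mathrm{Unif}[0,1]$.
3. Set $x_{t+1}=c_t(s_t)$, $\ u_t=\dot c_t(s_t)$, $\ g_t=\mathcal G(x_{t+1})$.
4. Set $\tilde v_t=\|v_t\|\,u_t/\|u_t\|$, $\ \omega_t=\|u_t\|/\|p_t\|$, $\ w_t=(1-s_t)\omega_t$.
5. Set $v_{t+1}=(1-\beta_t)\tilde v_t-\eta_tw_tg_t$.
6. Set $m_t=\beta_t\|v_t\|/\eta_t$ and $\lambda_{t+1}^2=(1-a)\big[(1-5a)\lambda_t^2+am_t^2\big]$.
7. Set $\eta_{t+1}=\eta_t/(1-a)$.

---

If $p_t=0$, we take $\tilde v_t=0$ and $\omega_t=1$. If $u_t=0\ne p_t$, then $\tilde v_t$ may be any vector of norm $\|v_t\|$. The integer $N$ sets the computational budget.

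The number $m_t$ is essentially the norm of a moving average of stochastic gradients, and $\lambda_t$ tracks its recent size. A persistent slope keeps $\lambda_t$ large, so the growing learning rate speeds the iterate up. Once the slope is lost in the noise, $\lambda_t$ falls. The friction $\beta_t$ falls with it, and the momentum then averages over a longer window.

**Optimality gap bounds.** Our main result is the following.

**Theorem 3.4.** Suppose Assumptions 3.1–3.3 hold. Put $\Lambda=\log(ND/\epsilon)$ and $\theta=\log(12\Lambda/\delta)$. With probability at least $1-\delta$, Algorithm 1 stops after $T\le\lceil N\Lambda\rceil$ steps, and
$$f(x_T)-f_\star\le C\,LD\sqrt{\frac{\zeta_\kappa(D)+\rho D+\theta}{N}},$$
where $C$ is an absolute constant. On the same event, there is a time $t_\star\le T$ such that $d(x_t,x_\star)\le\frac32D$ for all $t\le t_\star$, and the displayed bound holds at every $x_t$ with $t_\star\le t\le T$.

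*Proof.* See Appendix B. ∎

**Corollary 3.5.** Under the same assumptions, let $n$ be a budget and $\bar\Lambda\ge\log(nD/\epsilon)$, and suppose $N=\lfloor n/\bar\Lambda\rfloor\ge3$. With probability at least $1-\delta$, RMAF uses at most $n$ gradients and returns a point with optimality gap
$$O\Big(LD\sqrt{(Z+\theta)\bar\Lambda/n}\Big).$$

*Proof.* We have $N\Lambda\le n$ and $N\ge n/(2\bar\Lambda)$. Apply Theorem 3.4. ∎

*Remark 3.6.* For $R=\exp$ we have $\rho=0$, and the overhead relative to tuned RSGD is $O(\sqrt{\Lambda\theta})$. The guarantee for the tamed methods of Dodd et al. (2024) has an overhead of order at least $\log T\cdot\log(eD/\epsilon)\cdot\log(\log T/\delta)$, and it requires $\kappa$. Their bounds do adapt to local and observed gradient norms, which ours does not.

**Nonconvex objectives.** Geodesically convex functions on a compact manifold are constant, so Theorem 3.4 is only a local statement there. The unmodified algorithm also has a global guarantee.

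**Theorem 3.7.** Suppose Assumptions 3.1 and 3.2 hold, $f$ is $C^2$ with $\|\operatorname{Hess}f\|\le S$, and $\|\ddot c\|\le\rho\|v\|^2$ for all retraction curves. Put
$$F=f(x_0)-f_\star+L\epsilon,\qquad \Lambda'=\log\frac{NF}{L\epsilon},\qquad \theta'=\log\frac{16\Lambda'}{\delta}.$$
With probability at least $1-\delta$, we have $T\le\lceil N\Lambda'\rceil$ and
$$\min_{t\le T}\|\operatorname{grad}f(x_t)\|^2=O\left(L\sqrt{\frac{(S+\rho L)F}{N}}+\frac{L^2\theta'}{N^{2/3}}\right).$$

*Proof.* See Appendix C. ∎

The first term is the usual rate of tuned stochastic gradient descent (Ghadimi & Lan, 2013), with $S+\rho L$ as the smoothness along retraction curves.

### 3.3. Optimality

Call a possibly randomized method *intrinsic* if it interacts with $\mathcal M$ as follows. It holds a list of points, initially containing only $x_0$, whose coordinates it cannot see. The problem instance attaches an orthonormal frame to each list entry, and tangent vectors are communicated in that frame. The method may:

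- query $\mathcal G$ at a listed point;
- choose a listed point $x$ and a vector $v$, append $R_x(v)$ to the list, and observe the velocity $\dot c(1)$.

After finitely many operations it returns a listed point $\hat x$. RSGD and RMAF are both intrinsic.

**Theorem 3.8.** Let $L,D,\rho>0$ with $\rho D\ge6$, and let $T\ge1$. On the Euclidean plane there exist a retraction with $\|\dot c\|=\|v\|$ and $\|\ddot c\|\le\rho\|v\|^2$, a convex problem satisfying Assumption 3.1 with $d(x_0,x_\star)=D$, and a random choice of frames, with the following property. Every intrinsic method that makes at most $T$ gradient queries satisfies
$$\mathbb P\left(f(\hat x)-f_\star\ge\frac{LD}{8}\min\Big\{1,\sqrt{\frac{\rho D}{T}}\Big\}\right)\ge\frac12,$$
however many retractions it uses. The same bound holds on the hyperbolic plane of curvature $-\rho^2$ with $R=\exp$.

*Proof.* See Appendix D. ∎

For $\kappa\le0$, the quantity $Z$ is of order $1+\sqrt{|\kappa|}D+\rho D$. The first term is necessary by the classical Euclidean lower bound (Nemirovski & Yudin, 1983). By Theorem 3.8, the other two are necessary for intrinsic methods, even when all parameters are known.

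## 4. Related Work

**Riemannian optimization.** The closest work is Dodd et al. (2024), from which we take the problem. Friction that scales with curvature appears in the accelerated dynamics of Alimisis et al. (2020) and Kim & Yang (2022), where the curvature is known. Our potential $V_t$ in Appendix B is in that tradition. Díaz et al. (2026) study bundle methods with inexact manifold primitives. Sahinoglu et al. (2025) analyze a tuned, retraction-based momentum method for nonsmooth nonconvex problems.

Hamilton & Moitra (2021) gave an information-theoretic lower bound for noisy oracles on the hyperbolic plane. Building on Criscitiello & Boumal (2023), Wu et al. (2026) and Criscitiello (2026) proved that the factor $\zeta_\kappa$ is tight for deterministic algorithms. What Theorem 3.8 adds is that retraction error produces the same obstruction on a flat space.

**Learning-rate-free Euclidean optimization.** Near-optimal adaptation to $D$ is achieved by coin betting (Orabona & Pál, 2016), bisection (Carmon & Hinder, 2022) and DoG (Ivgi et al., 2023). Each keeps track of the displacement from $x_0$, which an intrinsic method cannot observe. Carmon & Hinder (2024) show that some price for adaptation is unavoidable, and that it is polynomial when $D$ and $L$ are both very uncertain. Attia & Koren (2024) and Khaled & Jin (2024) treat nonconvex problems.

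We borrow three techniques. The form of our momentum comes from iterate averaging (Cutkosky, 2019; Sebbouh et al., 2021). Randomizing the step so that a gradient estimates the change in $f$ without bias follows Cutkosky et al. (2023) and Zhang & Cutkosky (2024). Controlling the iterates by a stopping time follows Ivgi et al. (2023).

## 5. Discussion

A retraction curve and its velocity suffice for learning-rate-free optimization at the optimal rate, up to logarithmic factors. This answers the questions of Dodd et al. (2024) about retractions and intractable distances, in the setting of bounded stochastic gradients.

Several limitations remain. RMAF needs a global bound $L$. Its logarithmic overhead exceeds the doubly logarithmic overhead attainable in Euclidean space (Carmon & Hinder, 2022). The constants in our analysis are large and unoptimized, and we have not evaluated the method numerically. It is open whether an intrinsic method can also adapt to the noise level, or accelerate on smooth objectives, without tuning.

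## A. Useful Results

### A.1. Squared Distance Along Retraction Curves

Let $h(x)=\frac12d(x,x_\star)^2$. We use two standard facts, both of which hold on the cut locus as well (see Petersen, 2006).

- *First variation.* The right derivative of $h$ along a curve leaving $x$ with velocity $v$ is $h'(x;v)=\min_{y\in\mathrm{Log}(x)}\langle-y,v\rangle$.
- *Hessian comparison in the barrier sense.* For each $x\in\mathcal B$ and $\varepsilon>0$, there is a smooth function, defined near $x$, that touches $h$ from above at $x$. At $x$, its gradient has norm $d(x,x_\star)$ and its Hessian is at most $\zeta_\kappa(d(x,x_\star))+\varepsilon$.

**Lemma A.1.** Suppose $\|p\|\le D$ and $c(s)=R_x(sp)$ lies in $\mathcal B$ for $s\in[0,1]$. Then, for $s\in[0,1)$,
$$h(c(s))\le h(x)+s\,h'(x;p)+4Z\|p\|^2,\qquad h'(c(s);\dot c(s))\le h'(x;p)+8Z\|p\|^2 .$$

*Proof.* In the barrier sense,
$$(h\circ c)''\le\zeta_\kappa(2D)\|\dot c\|^2+2D\|\ddot c\|\le8Z\|p\|^2 .$$
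Hence $s\mapsto h(c(s))-4Z\|p\|^2s^2$ is concave. It lies below its tangent at $0$, and its right derivative is nonincreasing. These are the two claims. ∎

### A.2. Randomized Steps

**Lemma A.2.** Under Assumption 3.1, $f$ is $L$-Lipschitz. For a smooth curve $c$ and $s\sim\mathrm{Unif}[0,1]$,
$$\mathbb E\,[f(c(s))-f(c(0))]=\mathbb E\,\big[(1-s)\langle\operatorname{grad}f(c(s)),\dot c(s)\rangle\big].$$

*Proof.* The Lipschitz property follows from $\|\operatorname{grad}f\|\le L$. Thus $\psi=f\circ c$ is Lipschitz. Wherever it is differentiable, $\psi'=\langle\operatorname{grad}f,\dot c\rangle$. In the convex case, this follows by applying the subgradient inequality to both one-sided difference quotients. Fubini's theorem then gives $\int_0^1(\psi(s)-\psi(0))\,ds=\int_0^1(1-s)\psi'(s)\,ds$. ∎

### A.3. Martingale Concentration

Hoeffding's lemma states that a centered variable $X$ supported in an interval of length $2b$ has $\mathbb Ee^{\nu X}\le e^{\nu^2b^2/2}$. Ville's inequality states that a nonnegative supermartingale ever reaches $z$ times its initial value with probability at most $1/z$. We write $\mathbb E_t$ for the expectation given the past at time $t$.

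**Lemma A.3.** Let $q\in(0,1)$, and let $\sigma\le n$ be a stopping time. Let $M_t$ be adapted, with $M_0\le0$ and $\mathbb E_te^{M_{t+1}}\le e^{(1-q)M_t}$ for $t<\sigma$. Then
$$\mathbb P\Big(\max_{t\le\sigma}M_t\ge z\Big)\le(1+qn)e^{-z}.$$

*Proof.* By convexity, $e^{(1-q)M_t}\le e^{M_t}+q$. Hence $e^{M_{t\wedge\sigma}}+q(n-t\wedge\sigma)$ is a nonnegative supermartingale. Apply Ville's inequality. ∎

## B. RMAF Theoretical Analysis

### B.1. Overview

The proof has two parts. First, an energy that dominates the optimality gap is a supermartingale, whatever the geometry (Section B.2). Second, while the friction is at least of order $(Z+\theta)/N$, this energy is $O(D\lambda_t)$ each time $\lambda_t$ falls to a new dyadic level (Sections B.3 and B.4).

The friction is annealed through this unknown critical value, so the target accuracy is reached along the way. The first part shows that the accuracy is then retained. This is why the algorithm never needs to know $Z$.

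The past at time $t$ consists of $(s_i,g_i)_{i<t}$. It determines $x_t,v_t,\beta_t,m_t$, and also $\lambda_{t+1}$. Define
$$\Delta_t=f(x_t)-f_\star,\qquad K_t=\frac{\beta_t\|v_t\|^2}{(1-\beta_t)\eta_t},\qquad \tau_t=\frac{\eta_t\lambda_t^2}{a},\qquad \Phi_t=\Delta_t+K_t+\tau_t .$$

We have $\beta_t\le1/8$, and $a<1/16$ if any step is taken. The following facts are immediate from the definitions:
$$0\le w_t\le2,\qquad u_t=2\beta_t\omega_t\tilde v_t,\qquad \|p_t\|=2\eta_tm_t,\qquad \eta_tm_t^2=\beta_t(1-\beta_t)K_t,\tag{1}$$
$$8L^2\beta_t\eta_t\le a\tau_t,\qquad \tau_{t+1}=(1-5a)\tau_t+\eta_tm_t^2,\qquad \tau_0=L\epsilon.\tag{2}$$

The ratio $\eta_t/\beta_t$ is nondecreasing, and $\|v_{t+1}\|\le(1-\beta_t)\|v_t\|+2L\eta_t$. By induction, $m_t\le2L$.

If $a\le1/100$, then
$$\lambda_{t+1}^2\ge(1-6a)\lambda_t^2+\tfrac a2m_t^2,\qquad \lambda_{t+1}\ge(1-\tfrac72a)\lambda_t+\tfrac a2m_t.\tag{3}$$
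The second bound follows from the first by Cauchy–Schwarz against the unit vector $(\sqrt{1-a/2},\sqrt{a/2})$. Consequently,
$$\lambda_{t+1}\le z<\lambda_t\quad\Longrightarrow\quad m_t\le7\lambda_t\ \text{ and }\ \lambda_t\le1.1\,z.\tag{4}$$

In one-step calculations we often omit the index $t$.

### B.2. Energy Bounds

This subsection uses only Assumptions 3.1 and 3.2.

**Lemma B.1.** For $t<T$,
$$\Phi_{t+1}\le\Phi_t-\beta_tK_t-4a\tau_t+X_t,$$
where $\mathbb E_tX_t=0$ and $X_t^2\le16L^2\eta_t\beta_tK_t$.

*Proof.* The coefficient $\beta_t/((1-\beta_t)\eta_t)$ is nonincreasing in $t$. Expanding $\|v_{t+1}\|^2$ therefore gives
$$K_{t+1}\le(1-\beta)^2K-2\beta w\langle g,\tilde v\rangle+\frac{\beta\eta w^2\|g\|^2}{1-\beta}.$$
By (1), the first term equals $K-\beta K-\eta m^2$ and the second equals $-(1-s)\langle g,u\rangle$. By (2), the third is at most $a\tau$. Adding the recursion for $\tau$ proves the inequality with
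$$X_t=f(x_{t+1})-f(x_t)-(1-s)\langle g,u\rangle .$$
Lemma A.2 gives $\mathbb E_tX_t=0$. The curve has speed at most $2\|p\|$, so
$$|X_t|\le2L\|p\|s+2L\|p\|(1-s)=4L\eta m.$$
Finally, $\eta m^2\le\beta K$. ∎

**Lemma B.2.** Let $r\ge1$ and let $\sigma$ be a stopping time. With probability at least $1-e^{-r}$,
$$Q_t:=\Phi_t+\frac12\sum_{i=\sigma}^{t-1}(\beta_iK_i+a\tau_i)\le3\Phi_\sigma$$
for every $t\in[\sigma,T]$ such that $\beta_i\ge2ra$ for all $\sigma\le i<t$. When $r=k$, this covers every $t\in[\sigma,T]$.

*Proof.* By Lemma B.1, $0<Q_{t+1}\le Q_t-\beta K/2+X_t$. Using $z\le e^{z-1}$ and Hoeffding's lemma,
$$\mathbb E_t\Big(\frac{Q_{t+1}}{Q_t}\Big)^r\le\exp\left(\frac{r\beta K}{2Q_t}\Big(\frac{16rL^2\eta}{Q_t}-1\Big)\right).$$
If $\beta\ge2ra$, then (2) gives $Q_t\ge\tau\ge16rL^2\eta$, so the right side is at most $1$. Thus $Q_t^r$ is a supermartingale from time $\sigma$ until the algorithm stops or $\beta_t<2ra$. Ville's inequality bounds the failure probability by $3^{-r}$. ∎

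**Lemma B.3.** On the event of Lemma B.2 with $\sigma=0$ and $r=k$, we have $T\le\lceil N\log(NE/(L\epsilon))\rceil$ for every $E\ge\Phi_0/2$.

*Proof.* We have $\tau_t\le6E$ and $\eta_t\ge e^{at}a\epsilon/L$. By (2), $\beta_t\le\frac{3E}{4L\epsilon}e^{-at}$. At the stated time this is less than $a$, and hence less than $2ka$. ∎

### B.3. Alignment of the Momentum

Put $U_t=h'(x_t;v_t)$. This is negative when the momentum points towards $x_\star$.

**Lemma B.4.** Suppose Assumptions 3.1–3.3 hold, $t<T$, $d(x_t,x_\star)\le\frac32D$ and $\|v_t\|\le D$. Then, almost surely,
$$h(x_{t+1})\le h(x_t)+2s_t\beta_tU_t+2Z\eta_tK_t,\tag{5}$$
$$U_{t+1}\le(1-\beta_t)U_t+20Z\eta_tK_t+\eta_tW_t,\tag{6}$$
where $|W_t|\le4LD$ and
$$\mathbb E_tW_t\le\min\{0,\ -\tfrac12\Delta_t+4ZL\eta_tm_t\}.$$

*Proof.* We have $\|p\|\le D/4$, so $c_t$ has length at most $D/2$ and stays in $\mathcal B$. Also $h'(x_t;p)=2\beta U_t$ and $\|p\|^2\le4\beta\eta K$. The first part of Lemma A.1, together with $\beta\le1/8$, gives (5).

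The second part of Lemma A.1, divided by $2\beta$, gives
$$\omega\,h'(x_{t+1};\tilde v)\le U_t+16Z\eta K .$$
The acceleration bound implies $|1-\omega|\le\rho\|p\|$. Therefore
$$|(1-\omega)\,h'(x_{t+1};\tilde v)|\le2\rho D\|p\|\|v\|\le4Z\eta K,$$
and so $h'(x_{t+1};\tilde v)\le U_t+20Z\eta K$.

Before $g$ is drawn, measurably choose $y\in\mathrm{Log}(x_{t+1})$ with $\langle-y,\tilde v\rangle=h'(x_{t+1};\tilde v)$. Since $U_{t+1}\le\langle-y,v_{t+1}\rangle$, inequality (6) holds with $W_t=w\langle g,y\rangle$. Clearly $|W_t|\le4LD$.

Star-convexity gives $\mathbb E_tW_t\le-\mathbb E_t[w\Delta_{t+1}]\le0$. Since $\Delta_t-2L\|p\|\le\Delta_{t+1}\le2LD$, we also have
$$w\Delta_{t+1}\ge(1-s)\Delta_{t+1}-2\rho DL\|p\|\ge(1-s)\Delta_t-2ZL\|p\|.$$
Take expectations and use $\|p\|=2\eta m$. ∎

### B.4. Proof of Theorem 3.4

Let $A=10^5$, and let $J$ be the largest integer with $4^JA^2(Z+\theta)\le N$. Put $\ell_j=2^{-j}L$ and $\ell=\ell_J$. Then
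$$\frac{aL^2(Z+\theta)}{\ell^2}\le\frac1{A^2},\qquad \ell<2AL\sqrt{\frac{Z+\theta}{N}}.\tag{7}$$

We have $\Phi_0\le2LD$. By Lemmas B.2 and B.3, with probability at least $1-\delta/4$ we have $T\le T_0:=\lceil N\Lambda\rceil$ and $\Delta_t\le6LD$ for all $t\le T$. If $J\le0$, then $\ell\ge L$, and this proves the theorem with $t_\star=0$. From now on assume $J\ge1$, so that $a\le10^{-10}$.

Define the stopping times
$$\sigma_0=0,\qquad \sigma_j=\min\{t:\lambda_{t+1}\le\ell_j\}\quad(1\le j\le J).$$
For $j\ge1$ and $t\le\sigma_j$, we have $\lambda_t>\ell_j$ and $\beta_t\ge\ell_j^2/(8L^2)$. In particular,
$$\beta_t\ge\tfrac18A^2a(Z+\theta)\qquad(t\le\sigma_J).\tag{8}$$
Since $\theta\ge k$, the algorithm does not stop at any time $t\le\sigma_J$.

Call a time $t$ *regular* if
$$d(x_t,x_\star)\le\tfrac32D,\qquad\|v_t\|\le D,\qquad\eta_t\le\bar\eta:=330\,aD/\ell .$$
Let $t_\star$ be the minimum of $\sigma_J$ and the first irregular time. Time $0$ is regular. By (7), $4ZL\bar\eta\le D$. Since $\eta_{T_0}\ge D/L>\bar\eta$, we always have $t_\star\le T_0$.

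For $t<t_\star$, write $\tilde W_t=W_t-\mathbb E_tW_t$, so that $|\tilde W_t|\le8LD$.

**Step 1: $\lambda_t$ controls the energy.** Put
$$Y_t=\frac{U_t}{(1-a)\eta_t},\qquad \Psi_t=\Phi_t+8aY_t-48D\lambda_t .$$
At regular times, $|Y_t|\le2Dm_t/\beta_t$.

Let $t<t_\star$. Dividing (6) by $\eta_t$ gives
$$Y_{t+1}\le(1-\beta)(1-a)Y_t+20ZK+W_t .$$
By (8), $0\le(1-4a)-(1-\beta)(1-a)\le\beta$. Moreover, $\mathbb E_tW_t\le-\Delta_t/2+Dm$. Hence
$$Y_{t+1}\le(1-4a)Y_t+3Dm+20ZK-\tfrac12\Delta_t+\tilde W_t .$$
By (3),
$$-48D\lambda_{t+1}\le-(1-4a)\,48D\lambda_t-24aD\lambda_t-24aDm .$$
Combine these two bounds with Lemma B.1. The terms in $m$ cancel, leaving
$$\Psi_{t+1}\le(1-4a)\Psi_t-(\beta-4a-160aZ)K-24aD\lambda_t+X_t+8a\tilde W_t .$$
By (8), the coefficient of $K$ in parentheses is at least $\beta/2$. The centered term satisfies
$$(X_t+8a\tilde W_t)^2\le b^2:=32L^2\bar\eta\,\beta K+8192\,a^2L^2D^2 .$$

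Take $\nu=\theta/(D\ell)$. By (7),
$$\tfrac12\nu b^2\le A^{-2}\,(5280\,\beta K+4096\,aD\ell)\le\tfrac12\beta K+24aD\lambda_t .$$
Hoeffding's lemma now gives $\mathbb E_te^{\nu\Psi_{t+1}}\le e^{(1-4a)\nu\Psi_t}$. Also $\Psi_0\le0$. By Lemma A.3, except with probability $(1+4aT_0)e^{-\theta}$, we have $\Psi_t\le D\ell$ for all $t\le t_\star$.

On this event, let $j\ge1$ and suppose that $t=\sigma_j\le t_\star$ is regular. By (4) and (8),
$$8a|Y_t|\le112\,D\lambda_t\,a/\beta_t\le D\lambda_t .$$
Thus $\Phi_t\le50D\lambda_t$, and (4) gives
$$\Phi_{\sigma_j}\le55D\ell_j\qquad\text{whenever }\sigma_j\le t_\star\text{ is regular.}\tag{9}$$
This also holds for $j=0$, because $\Phi_0\le2LD$.

**Step 2: A bound on the distance.** Put $V_t=h(x_t)+U_t$. Adding (5) and (6) gives, for $t<t_\star$,
$$V_{t+1}\le V_t+22Z\eta_tK_t+\big[(2s_t-1)\beta_tU_t+\eta_t\tilde W_t\big].$$
The bracket is a martingale difference. Since $m_t\le2L$, it is bounded in absolute value by $12LD\eta_t$. The sequence $\eta_t$ is deterministic and geometric, so (7) gives
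$$\sum_{t:\,\eta_t\le\bar\eta}(12LD\eta_t)^2\le\frac{144L^2D^2\bar\eta^2}{a}\le\frac{D^4}{128\,\theta}.$$
Apply Azuma's inequality to the martingale stopped at $t_\star$. Except with probability $e^{-\theta}$,
$$V_{t_\star}\le\frac{D^2}{2}+\frac{D^2}{8}+22Z\sum_{t<t_\star}\eta_tK_t.\tag{10}$$

**Step 3: The time $t_\star$ is regular.** Apply Lemma B.2 with $r=\theta$ at each of $\sigma_0,\dots,\sigma_{J-1}$. By (8), its conclusion is valid up to time $\sigma_J$. The total failure probability is at most $Je^{-\theta}$. We work on these events and on those of Steps 1 and 2. We may assume $t_\star\ge1$.

Fix $j$ with $\sigma_j<t_\star$. Then $j<J$ and $\sigma_j$ is regular. Let $\sigma_j\le t\le\min\{\sigma_{j+1},t_\star\}$. By (9) and Lemma B.2,
$$\Phi_t\le330D\ell_{j+1},\qquad\sum_{i=\sigma_j}^{t-1}\beta_iK_i\le660D\ell_{j+1}.$$
Since $\tau_t\le\Phi_t$ and $\lambda_t>\ell_{j+1}$,
$$\eta_t=\frac{a\tau_t}{\lambda_t^2}\le\frac{330\,aD}{\ell_{j+1}}\le\bar\eta,\qquad \frac{\eta_t}{\beta_t}\le\frac{2640\,aDL^2}{\ell_{j+1}^3}.$$

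These time intervals cover $[0,t_\star]$. Using (7), we obtain
$$\|v_{t_\star}\|^2\le\frac{\eta_{t_\star}}{\beta_{t_\star}}K_{t_\star}\le\frac{2640\cdot330}{A^2}D^2\le\frac{D^2}{10^4}$$
and
$$22Z\sum_{t<t_\star}\eta_tK_t\le22\cdot2640\cdot660\,D^2\sum_{j=0}^{J-1}\frac{aZL^2}{\ell_{j+1}^2}\le\frac{22\cdot2640\cdot660\cdot4}{3A^2}D^2\le\frac{D^2}{100}.$$

Write $d_\star=d(x_{t_\star},x_\star)$. By (10),
$$\tfrac12d_\star^2-\tfrac1{100}Dd_\star\le V_{t_\star}\le0.64D^2,$$
which forces $d_\star\le\frac32D$. All three regularity conditions therefore hold at $t_\star$, and so $t_\star=\sigma_J$.

**Step 4: The accuracy is retained.** By (9), $\Phi_{\sigma_J}\le55D\ell$. Apply Lemma B.2 with $\sigma=\sigma_J$ and $r=k$. Outside a further event of probability $\delta/4$,
$$\Delta_t\le165D\ell\le330A\,LD\sqrt{(Z+\theta)/N}\qquad(t_\star\le t\le T).$$

It remains to add the failure probabilities. We have $J\le\Lambda$, $4aT_0\le4\Lambda+1$ and $\Lambda\ge3$. The total is therefore at most
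$$\frac\delta2+(2+4aT_0+J)e^{-\theta}\le\frac\delta2+6\Lambda e^{-\theta}=\delta.\qquad∎$$

## C. Nonconvex Analysis

*Proof of Theorem 3.7.* Note that $\Phi_0=F$. We work on the event of Lemma B.2 with $\sigma=0$ and $r=k$, which has probability at least $1-\delta/4$. By Lemma B.3, on this event $T\le T_0:=\lceil N\Lambda'\rceil$.

Put $H=S+\rho L$, $\gamma_t=\|\operatorname{grad}f(x_t)\|$, and
$$\ell^2=100\big(L\sqrt{aHF}+L^2\theta'a^{2/3}\big).$$
We show that $\min_{t\le T}\gamma_t^2=O(\ell^2)$. This is trivial if $\ell\ge L$, so assume $\ell<L$. Then $a\le10^{-3}$.

Let $\sigma=\min\{t:\lambda_{t+1}\le\ell\}$. For $t\le\sigma$ we have $\beta_t\ge\ell^2/(8L^2)\ge12\theta'a$. Hence $\sigma<T$ on our event.

Redefine $U_t=\langle\operatorname{grad}f(x_t),v_t\rangle$ and $Y_t=U_t/((1-a)\eta_t)$, so that $|Y_t|\le2\gamma_tm_t/\beta_t$. Since $(f\circ c_t)''\le4H\|p\|^2$,
$$\omega\langle\operatorname{grad}f(x_{t+1}),\tilde v\rangle\le U_t+8H\eta K .$$
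Removing the factor $\omega$ costs at most $\rho L\|p\|\|v\|\le2H\eta K$. With $W_t=-w\langle g,\operatorname{grad}f(x_{t+1})\rangle$, we obtain for $t<\sigma$
$$Y_{t+1}\le(1-\beta)(1-a)Y_t+10HK+W_t\le(1-6a)Y_t+\tfrac18\gamma_t^2+8m^2+10HK+W_t.\tag{11}$$
The second inequality uses $0\le(1-6a)-(1-\beta)(1-a)\le\beta$ and $2\gamma_tm\le\gamma_t^2/8+8m^2$.

Put $e_t=4HL\|p\|$ and $q_t=\gamma_t^2+e_t$. We have $|\gamma_{t+1}^2-\gamma_t^2|\le4SL\|p\|$ and $|1-\omega|\le\rho\|p\|$. Therefore
$$\mathbb E_tW_t=-\mathbb E_t[w\gamma_{t+1}^2]\le-\tfrac12\gamma_t^2+e_t,\qquad|W_t|\le2L\sqrt{q_t}.$$
The variable $\xi_t=W_t+\frac14\gamma_t^2-\frac54e_t$ has conditional mean at most $-q_t/4$. By Hoeffding's lemma, $\mathbb E_te^{\xi_t/(8L^2)}\le1$.

Define $M_0=0$ and $M_{t+1}=(1-6a)M_t+\xi_t$. By Lemma A.3, we have $M_t\le8L^2\theta'$ for all $t\le\min\{\sigma,T_0\}$, except with probability $(1+6aT_0)e^{-\theta'}\le\delta/2$.

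The rest of the argument is deterministic. Let $\gamma=\min_{t\le\sigma}\gamma_t$ and
$$P_t=aY_t-16\lambda_t^2-aM_t+\gamma^2/48 .$$
By (1) and (2),
$$L\|p\|=2L\eta m\le\eta m^2/\beta+\beta\eta L^2\le K+a\tau .$$
Together with (3) and (11), this gives
$$P_{t+1}\le(1-6a)P_t+15aH(K_t+a\tau_t).$$
We have $P_0\le0$. Lemma B.2 and the lower bound on $\beta_t$ give $\sum_{t<\sigma}(K_t+a\tau_t)\le48L^2F/\ell^2$. Hence
$$P_\sigma\le720\,aHFL^2/\ell^2\le\ell^2 .$$

By (4), $16\lambda_\sigma^2\le20\ell^2$ and $a|Y_\sigma|\le124\,aL^3/\ell\le\ell^2$. Also $aM_\sigma\le\ell^2$. It follows that $\gamma^2\le48\cdot23\,\ell^2$. ∎

## D. Lower Bound Analysis

*Proof of Theorem 3.8.*

**The retraction.** On $\mathbb R^2$, take $x_0=0$, $e=(1,0)$ and $b(x)=\langle x,e\rangle$. Let $R_x(v)=c(1)$, where
$$\ddot c=\rho\big(\langle\dot c,e\rangle\dot c-\|\dot c\|^2e\big),\qquad c(0)=x,\quad\dot c(0)=v .$$
The acceleration is orthogonal to $\dot c$ and has norm at most $\rho\|\dot c\|^2$. So the speed is constant and solutions exist for all time. The equation is homogeneous quadratic in $\dot c$, so $R_x(sv)=c(s)$. Thus $R$ is a retraction with the stated bounds.

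If $\phi$ is the angle from $e$ to $\dot c$, then
$$\dot\phi=\rho\|v\|\sin\phi,\qquad (b\circ c)'=\|v\|\cos\phi.\tag{12}$$

On the hyperbolic plane of curvature $-\rho^2$, let $b$ be the negative of a Busemann function, normalized so that $b(x_0)=0$, and let $e=\operatorname{grad}b$. Then $\|e\|=1$ and $\operatorname{Hess}b=-\rho(I-e\otimes e)$, so geodesics satisfy (12) as well. The rest of the proof applies to both cases.

Differentiating the flow (12) with respect to its initial condition gives
$$\frac{\partial\phi(1)}{\partial\phi(0)}=\exp\big(\rho\,[\,b(c(1))-b(c(0))\,]\big).\tag{13}$$

**The problem.** Let $x_\star=\exp_{x_0}(De)$, so that $b(x_\star)=D$. Define
$$f(x)=\mu\,d(x,x_\star),\qquad \mu=\frac L4\min\Big\{1,\sqrt{\frac{\rho D}{T}}\Big\}.$$
Since $b$ is $1$-Lipschitz, $f(x)\ge\mu(D-b(x))$. We take the subgradient $0$ at $x_\star$.

The oracle returns $Lz$, where $z$ has density $1+2\langle\operatorname{grad}f(x),z\rangle/L$ with respect to the uniform law on the unit circle. This oracle is unbiased. Its $\chi^2$-divergence from the uniform law is at most $2\mu^2/L^2$, and hence so is its Kullback–Leibler divergence.

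The frame at $x_0$ is positively oriented and makes a uniformly random angle $\psi$ with $e$. Along each retraction curve, the frame's angle with $e$ changes by $\phi(1)-\phi(0)$. The reported velocity therefore has the same coordinates as $v$, and reveals nothing.

**Progress without information is exponentially unlikely.** The *transcript* consists of the method's internal randomness and the reported gradient coordinates. Let $\mathbb P$ be the joint law of $\psi$ and the transcript. Let $\mathbb Q$ be this law when every $z$ is uniform instead. Under $\mathbb Q$, the transcript is independent of $\psi$. By the chain rule,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le2T\mu^2/L^2\le\rho D/8 .$$

Fix a transcript. It determines the sequence of moves from $x_0$ to $\hat x$, expressed in frame coordinates. Each move acts on the frame angle by an orientation-preserving diffeomorphism of the circle, whose derivative is given by (13). The composition of these maps has derivative $e^{\rho b(\hat x(\psi))}$ at $\psi$.

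The derivative of such a diffeomorphism has mean $1$ over the circle. Hence $\mathbb E_{\mathbb Q}\,e^{\rho b(\hat x)}=1$. By Markov's inequality, the event $E=\{b(\hat x)\ge D/2\}$ satisfies $\mathbb Q(E)\le e^{-\rho D/2}$.

**Change of measure.** By the data-processing inequality,
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{\rho D/2}\le\frac14+\frac{\log2}{3}<\frac12 .$$
Outside $E$ we have $f(\hat x)-f_\star\ge\mu D/2$, as claimed. ∎

## E. Geometry of Specific Riemannian Manifolds

Assumption 3.2 holds for the exponential map, whose curves have constant speed. We verify it for other common retractions.

### E.1. Sphere, Stiefel and Grassmann Manifolds

We use the Frobenius metric. If $X^\top X=I$ and $V$ is tangent at $X$, then $(X+sV)^\top(X+sV)=I+s^2V^\top V$. So all singular values of $X+sV$ are at least $1$.

*Polar retraction.* The polar factor of $X+sV$ is therefore its projection onto the unit ball of the spectral norm. Projection onto a convex set is $1$-Lipschitz, so $\|\dot c\|\le\|V\|$.

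*QR retraction.* Write $X+sV=QP$, with $P$ upper triangular with positive diagonal. Differentiating gives $VP^{-1}=\dot Q+Q\dot PP^{-1}$. The skew-symmetric matrix $Q^\top\dot Q$ thus has the same strictly lower triangular part as $Q^\top VP^{-1}$. Also $(I-QQ^\top)\dot Q=(I-QQ^\top)VP^{-1}$. Hence
$$\|\dot Q\|^2\le2\|VP^{-1}\|^2\le2\|V\|^2 .$$

The sphere is the case of one column. Both bounds pass to the Grassmann manifold, because the quotient map is $1$-Lipschitz.

### E.2. Positive Definite Matrices and the Gaussian Fisher–Rao Manifold

Let $R_\Sigma(V)=\Sigma+V+\frac12V\Sigma^{-1}V$. Put $W=\Sigma^{-1/2}V\Sigma^{-1/2}$ and $q(z)=1+z+z^2/2$. The retraction curve is $\Sigma(s)=\Sigma^{1/2}q(sW)\Sigma^{1/2}$. Since $|q'|\le q$, its speed in the affine-invariant metric is
$$\|Wq'(sW)q(sW)^{-1}\|_F\le\|W\|_F .$$

For Gaussians with mean $m$ and covariance $\Sigma$, the Fisher–Rao metric is $\|(u,V)\|^2=u^\top\Sigma^{-1}u+\frac12\|W\|_F^2$. Since $q\ge\frac12$, we have $\Sigma(s)\succeq\Sigma/2$. The retraction $(m+u,R_\Sigma(V))$ therefore has speed at most $\sqrt2\,\|(u,V)\|$.
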